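# A Short Proof of the Metropolis Light Transport Variance Bound under a Two-State Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ashikhmin, Premože, Shirley and Smits bound the variance of a pixel in Metropolis Light Transport in terms of the number of paths $N$ and the correlation $q$ between adjacent samples. Their analysis takes the chain to be stationary and the average luminance to be known, with $0\le q<1$. It also relies on a conditioning identity, which we call the two-state condition. Under these assumptions a short proof is given of the bound, with its announced constant $1+2q/(1-q)$, and of the rate $\Theta(1/N)$. The proof compares the sum of the covariances with a shifted copy of itself. The two-state condition is not automatic. For reversible chains it is shown to be necessary for the sharp form of the bound, and without it even the rate can fail.

## 1 Introduction

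A variance bound tells us how much work a Monte Carlo renderer needs to reach a given level of noise. Such bounds are harder to obtain for the *Metropolis Light Transport (MLT) algorithm* of Veach and Guibas [9] than for path tracing, because each path is a mutation of the previous one. Ashikhmin et al. [1] argued that this correlation multiplies the variance of a pixel by at most $1+2q/(1-q)$, where $q$ is the correlation between adjacent contributions to the pixel. The variance then decreases as $\Theta(1/N)$.

We give a short proof of this result for a stationary chain with $0\le q<1$, assuming an identity that is used in [1] but not listed there as a hypothesis. If $U$ is the sum of the covariances between distinct samples and $v$ is the variance of one sample, the proof reduces to

$$0\le U\le q\,(Nv+U).$$

Section 2 compares this argument with earlier ones. Section 3 fixes notation using independent samples, and Section 4 contains the whole proof. Section 5 treats the start-up weight. We close by showing that the identity cannot simply be omitted, and by describing what can be proved when it fails.

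## 2 Comparison with earlier analyses

The derivation in [1] starts from a conditioning identity, equation 4 of that paper. It uses Bayes' law and time reversal to find the covariances at lags that are powers of two. It then appeals to monotonicity for the other lags and sums over dyadic blocks, obtaining the factor $1+2q/(1-q)^2$. The announced factor $1+2q/(1-q)$ is reached only by further supposing that the covariances are geometric at every lag.

The shortest earlier route known to us is the classical calculation for a two-state Markov chain. One first finds the covariance at each lag, by induction or by diagonalizing the transition matrix. One then collects the pairs of samples by lag and sums the resulting series. This yields an exact formula, for which see Dekking and Kong [2, Proposition 2.1] and Xia and Zhang [10, equation 1.2]. For two-state chains the inequality itself is therefore well known.

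Our proof omits all three steps: it needs no formula for the covariances, no count of pairs and no series. A single shift of an index replaces them and gives the sharp constant directly. This is the familiar device for summing a geometric progression, applied here to the whole triangle of covariances at once. The proof uses neither reversibility nor any cited result.

## 3 Uncorrelated Analysis

We keep the model and notation of [1]. The image has $Q$ pixels and known average luminance $\overline L$. We fix a box-filtered pixel of luminance $L$, which holds the fraction

$$\pi=\frac{L}{\overline LQ}$$

of the energy. We assume $0<\pi<1$, since otherwise the estimate has no variance. Let $X_j$ be 1 if the $j$th path passes through the pixel and 0 if it does not. The paths are distributed in proportion to their energy, so $X_j$ has mean $\pi$ and variance $v=\pi(1-\pi)$. The luminance estimate is

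$$\hat L=\frac{\overline LQX}{N},\qquad X=\sum_{j=0}^{N-1}X_j .$$

Since $\overline LQ\pi=L$, we have

$$V(\hat L)=V_0\,\frac{V(X)}{Nv},\qquad\text{where}\quad V_0=(1-\pi)\frac{\overline LQL}{N}. \tag{1}$$

Independent samples give $V(X)=Nv$, so $V_0$ is the variance in the uncorrelated case. It remains to bound the ratio $V(X)/(Nv)$ when the samples come from mutations.

## 4 Correlated Analysis

As in [1], the sequence $X_0,X_1,\ldots$ is now stationary. Write

$$p_k=P(X_k=1\mid X_0=1),\qquad R_k=Cov(X_0,X_k)=\pi(p_k-\pi),\qquad q=R_1/v .$$

Note that $p_0=1$ and $R_0=v$. Under the condition defined below, and for $0\le q<1$, we show that

$$V(\hat L)\le\frac{\overline LQL}{N}\Big\{1+\frac{2q}{1-q}\Big\}.$$

### Proof of the variance bound

**Definition 1** *Let $a=P(X_1=1\mid X_0=1)$ and $b=P(X_1=1\mid X_0=0)$. The pixel satisfies the* two-state condition *if, for all $k\ge0$,*

$$p_{k+1}=a\,p_k+b\,(1-p_k). \tag{2}$$

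Equation 2 is trivial for $k=0$. For $k\geq 1$ it is the case of equation 4 of [1] in which the intermediate sample is the last but one. We therefore assume nothing that is not used there. The condition holds, for example, when the $X_j$ themselves form a Markov chain.

**Theorem 1** *Suppose that the $X_j$ are stationary, that the two-state condition holds, and that $0\le q<1$. Then for every $N\ge1$*

$$V_0\ \le\ V(\hat L)\ \le\ V_0\Big\{1+\frac{2q}{1-q}\Big\}\ \le\ \frac{\overline LQL}{N}\Big\{1+\frac{2q}{1-q}\Big\}. \tag{3}$$

*In particular, $V(\hat L)=\Theta(1/N)$.*

**Proof 1** Stationarity gives $\pi=a\pi+b(1-\pi)$. Subtracting this from equation 2 and multiplying by $\pi$ gives $R_{k+1}=(a-b)R_k$. The case $k=0$ shows that $a-b=q$, so

$$R_{k+1}=qR_k, \tag{4}$$

and no $R_k$ is negative. Now $V(X)=Nv+2U$, where

$$U=\sum_{0\le i<j<N}R_{j-i}\;=\;q\sum_{0\le i<j<N}R_{(j-1)-i}\;\le\;q\sum_{0\le i\le j<N}R_{j-i}\;=\;q\,(Nv+U). \tag{5}$$

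The inequality holds because replacing $j-1$ by $j$ turns the second sum into the third with its terms $j=N-1$ removed. Hence $0\le U\le Nv\,q/(1-q)$, and equation 1 gives (3). □

This completes the proof of the main result. Nothing in the remaining sections is needed for it.

## 5 Start-up weighting

When $\overline L$ is unknown, the model of [1] replaces it by a random weight $A$ with mean $\overline L$ and finite variance. The weight is taken to be independent of the run. For a run of $M$ paths the estimate is $AB$, where $B=QX/M$ has mean $L/\overline L$. Averaging $S$ independent runs uses $N=SM$ paths and has variance

$$\frac{V(AB)}{S}=\frac{E(A^2)\,V(B)}{S}+\frac{V(A)\,L^2}{S\,\overline L^2}.$$

Under the hypotheses of Theorem 1 the first term is $\Theta(1/N)$, uniformly in $S$ and $M$. The second term does not decrease with $M$. The total is thus $\Theta(1/N)$ if $V(A)=0$ or if the run length stays bounded, and not otherwise. The statements about start-up weighting in [1] need this qualification.

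## 6 Discussion

The law of total probability resembles equation 2, but it has $P(X_{k+1}=1\mid X_k=1,X_0=1)$ in place of $a$, and similarly for $b$. Dropping the conditioning on $X_0$ is a real assumption. The paths form a Markov chain, but the record of their visits to one pixel generally does not. We now examine what depends on this assumption.

Let $\mu$ be the stationary distribution of the paths, and let $T$ be their transition operator on $L^2(\mu)$. Let $g$ be the indicator of the pixel minus $\pi$. Then $\|g\|^2=v$ and $R_k=\langle g,T^kg\rangle$. Metropolis chains are reversible, which means that $T$ is self-adjoint.

### Failure of the bound for general mutations

Represent paths by the nonzero points of $[-1,1]$, all of equal energy, and let the pixel be the set $x>0$. From $x$, with probability $|x|$ propose a point $y$ drawn with density $|y|$, and otherwise stay at $x$. The proposal density $|x||y|$ is symmetric, so every proposal is accepted. This is a valid Metropolis chain, and it can reach any set of positive measure in one step.

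Here $g=\pm\frac12$ is odd, and $T$ multiplies any odd function by $1-|x|$. Therefore

$$R_k=\frac14\int_0^1(1-x)^k\,dx=\frac{1}{4(k+1)} .$$

We have $q=1/2$, and yet

$$V(X)=\frac N4+\frac12\sum_{k=1}^{N-1}\frac{N-k}{k+1}=\Theta(N\log N).$$

The pixel variance is $\Theta((\log N)/N)$. So stationarity, reversibility and $0\le q<1$ imply neither the bound of [1] nor its rate. The cause is a set of paths that are held for a long time, a mechanism known from the work of Roberts [6].

### Necessity of the two-state condition

Call $V(\hat L)\le V_0\{1+2q/(1-q)\}$ the *sharp bound*. It is equation 10 of [1], before the factor $1-\pi$ is discarded. The next theorem shows that Theorem 1 covers every reversible chain with $0\le q<1$ that satisfies the sharp bound for all $N$. The spectral representation used in its proof is standard [4], as is the use of Jensen's inequality to bound correlation times from below [8].

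**Theorem 2** *For a stationary reversible chain with $|q|<1$,*

$$\liminf_{N\to\infty}\frac{V(\hat L)}{V_0}\ \ge\ 1+\frac{2q}{1-q}\ >\ 0. \tag{6}$$

*If also $q\ge0$, the following are equivalent:*

*(a) equation 2 holds for $k=1$;*

*(b) the two-state condition holds;*

*(c) the sharp bound holds for every $N$.*

**Proof 2** Since $T$ is a self-adjoint contraction, the spectral theorem provides a random variable $\Lambda$ with values in $[-1,1]$ such that $R_k=v\,E(\Lambda^k)$ for all $k\ge0$. In particular $E(\Lambda)=q$. By equation 1,

$$\frac{V(\hat L)}{V_0}=E(F_N(\Lambda)),\qquad F_N(\lambda)=\frac1N\sum_{i,j=0}^{N-1}\lambda^{|i-j|}.$$

Put $\varphi(\lambda)=(1+\lambda)/(1-\lambda)$, with $\varphi(1)=\infty$. We have $F_N(1)=N$, and for $\lambda<1$

$$F_N(\lambda)=\varphi(\lambda)-\frac{2\lambda(1-\lambda^N)}{N(1-\lambda)^2}.$$

Thus $F_N\to\varphi$ on $[-1,1]$. Also $F_N\ge0$, by its definition when $\lambda\ge0$ and by the last formula when $\lambda<0$. Fatou's lemma and Jensen's inequality give

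$$\liminf_{N\to\infty}E(F_N(\Lambda))\ \ge\ E(\varphi(\Lambda))\ \ge\ \varphi(q),$$

which is (6). Because $\varphi$ is strictly convex, the second inequality is strict unless $\Lambda=q$ almost surely.

The steps from equation 2 to equation 4 can be reversed, so these two equations are equivalent for each $k$. Hence (a) says that $E(\Lambda^2)=q^2$, that is, $\Lambda=q$ almost surely. This gives equation 4 for all $k$, and so (b). Theorem 1 shows that (b) implies (c). Finally, (c) forces equality in Jensen's inequality, so $\Lambda=q$ almost surely and (a) holds. □

### Mutation strategies without the two-state condition

The bound survives if we measure the correlation between adjacent *paths* instead of adjacent contributions to one pixel. Let $\rho$ be the norm of $T$ on functions of mean zero. Equivalently, $\rho$ is the largest correlation between a function of one path and a function of the next. Bounds of this type are well known (see, for example, [7]), and the shift in equation 5 proves the following one as well.

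**Theorem 3** *For a stationary Markov chain of paths with $\rho<1$, and for every $N\ge 1$,*

$$V(\hat L)\le V_0\Big\{1+\frac{2\rho}{1-\rho}\Big\}.$$

*If the chain is reversible, then $V(\hat L)=\Theta(1/N)$.*

**Proof 3** Put $r_k=\|g\|\,\|T^kg\|$. Then $r_0=v$, and $R_k\le r_k$ by the Cauchy–Schwarz inequality. Since $T^kg$ has mean zero, $r_{k+1}\le\rho\,r_k$. As in equation 5, the sum $U'=\sum_{0\le i<j<N}r_{j-i}$ satisfies $U'\le\rho\,(Nv+U')$. The bound follows from $V(X)\le Nv+2U'$. In the reversible case $|q|\le\rho<1$, so (6) supplies the lower bound. □

The hypothesis $\rho<1$ can sometimes be secured by independent proposals, such as the large steps of Kelemen et al. [3]. Let $m$ be the density of $\mu$. Suppose that with fixed probability $\alpha>0$ a step proposes a fresh path from a density $h$ with $m\le wh$ for a constant $w$. Suppose that this proposal has its own Metropolis–Hastings test, and that the other mutations also satisfy detailed balance. By the standard estimate for independence samplers [5], the accepted moves from $x$ to $y$ have density at least

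$$\alpha\min\Big\{h(y),\ \frac{m(y)\,h(x)}{m(x)}\Big\}\ \ge\ \varepsilon\,m(y),\qquad \varepsilon=\frac{\alpha}{w}.$$

Hence $T=\varepsilon\Pi+(1-\varepsilon)K$, where $\Pi$ draws a path from $\mu$ and $K$ is a transition operator that preserves $\mu$. The operator $\Pi$ annihilates functions of mean zero and $K$ is a contraction, so $\rho\le1-\varepsilon$. For such a stationary MLT chain the pixel variance is $\Theta(1/N)$, and it is at most $(2w/\alpha-1)\,\overline LQL/N$.
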